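# Exact Convergence Rates for the Evolving Gradient Resampling Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evolving gradient resampling (EGR) method of Byrd, Nocedal, Oztoprak and Solntsev minimizes expected risk using a collection of stored gradients that is refreshed and enlarged at every iteration. Their linear convergence result requires a short step, and yields a bound of $\epsilon^{-\Omega(\kappa)}$ gradient evaluations for condition number $\kappa$. Under weaker assumptions, we show that both versions of the method converge linearly in mean square for every steplength below $2/L$, and that suitable parameters give the optimal order $O(1/\epsilon)$. We then compute the limiting error exactly. With equally many new and recomputed gradients, a running average of the iterates is within a factor $1.54$ of the Cramér–Rao bound for the samples drawn. We also determine the benefit of resampling. Per gradient evaluation, the last iterate of the best tuned EGR method loses a worst-case factor $\Theta(\sqrt\kappa)$ against that bound, whereas every predetermined dynamic sampling method loses $\Omega(\kappa)$.

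## 1 Introduction

With a fixed steplength, the stochastic gradient method [18] stalls at a level set by the noise in the gradients. Dynamic sampling methods [2, 6] remove this obstacle by drawing ever larger batches. Aggregated gradient methods such as SAG [12] and SAGA [5] remove it, for finite sums, by storing past gradients. The EGR method of Byrd, Nocedal, Oztoprak and Solntsev [3] uses both devices to solve

$$\min_{x\in\mathbb R^n}F(x)=\mathbf E[f(x;\xi)].\tag{1.1}$$

Here $F$ is $\mu$-strongly convex, the sample gradients are $L$-Lipschitz, and $\kappa=L/\mu$.

Theorem 3 of [3] states that $\mathbf E|x_k-x^*|\to0$ R-linearly for the SAG version of EGR, when the number $t_k$ of samples grows by a factor $1+\eta$ per iteration. Its steplength satisfies $\alpha\mu\le4\eta/\kappa$, and its contraction factor is at least $1-\alpha\mu$. After $N$ gradient evaluations the bound has therefore decreased only like $N^{-O(1/\kappa)}$. The proof also applies a variance estimate valid at a fixed point, [3, (3.15)], at an iterate that depends on the sample. We account for this dependence and prove the following.

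1. **Steplength and rate (Theorem 3).** Both versions converge R-linearly in mean square for every $\alpha<2/L$ and every geometric growth rate. For suitable growth, $\mathbf E|x_k-x^*|^2=O(1/t_k)$. The sample functions may be nonconvex, and the variance is assumed finite only at $x^*$.
2. **Exact error (Theorem 4).** If $F$ has a Hessian at $x^*$, the limit of $t_k\mathbf E[F(x_k)-F^*]$ exists, and we give it in closed form. We do the same for a running average of the iterates.
3. **Bounds at every iteration (Theorem 7).** With a large enough first batch, the optimal order holds with absolute constants.
4. **Benefit of resampling (Theorem 8).** For the last iterate, the best ratio of recomputed to new gradients is of order $\sqrt\kappa$. In the worst case it gains a factor of order $\sqrt\kappa$ over all predetermined dynamic sampling methods. The experiments in [3] left this comparison undecided.

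Section 2 recalls the method and reviews related work. Section 3 contains the convergence analysis, Section 4 concerns the choice of sample sizes, and Section 5 lists what remains open.

**Notation and Definitions.** The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbf E|X|^2)^{1/2}$ for a random vector $X$. Expectation conditional on all draws made before iteration $k$ is denoted by $\mathbf E_k$.

## 2 The EGR Method

Let $f^i=f(\cdot\,;\xi_i)$, where the $\xi_i$ are independent copies of $\xi$. When iteration $k$ begins, the method holds gradients $\nabla f^i(\phi^i_{k-1})$ for $i\in T_k=\{1,\dots,t_k\}$.

**Algorithm 1 (EGR [3]).** Given $x_0$, $\alpha>0$ and integer sequences $\{s_k\},\{u_k\}$, set $t_0=0$. For $k=0,1,\dots$:

1. Set $t_{k+1}=t_k+u_k$ and $U_k=T_{k+1}\setminus T_k$. Independently of everything else, draw a uniformly random subset $S_k\subseteq T_k$ of size $s_k$.
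2. Set $\phi^i_k=x_k$ for $i\in S_k\cup U_k$, and $\phi^i_k=\phi^i_{k-1}$ otherwise.
3. Set $x_{k+1}=x_k-\alpha y_k$.

The SAG and SAGA versions take $y_k$ to be, respectively,

$$y^{\rm sag}_k=\frac1{t_{k+1}}\sum_{i\in T_{k+1}}\nabla f^i(\phi^i_k),\tag{2.1}$$

$$y^{\rm saga}_k=\frac1{s_k+u_k}\Big(\sum_{j\in S_k}\big[\nabla f^j(x_k)-\nabla f^j(\phi^j_{k-1})+y^{\rm sag}_{k-1}\big]+\sum_{j\in U_k}\nabla f^j(x_k)\Big).\tag{2.2}$$

These are formulas (2.8) and (2.11) of [3]. Both vectors are defined along either run. Comparing them gives, for $k\ge1$,

$$y^{\rm sag}_k=\beta_ky^{\rm sag}_{k-1}+q_ky^{\rm saga}_k,\qquad q_k=\frac{s_k+u_k}{t_{k+1}},\quad\beta_k=1-q_k.\tag{2.3}$$

Thus the SAG version is a heavy ball method [16] driven by the SAGA direction. The resemblance between SAG and momentum was already noted in [12]. We also study the running average

$$m_0=x_0,\qquad m_k=\beta_km_{k-1}+q_kx_k,\tag{2.4}$$

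which requires no gradients and does not affect the iteration.

The closest analyses of aggregated gradients on a growing sample are those of dynaSAGA [4] and STRSAGA [11]. They treat SAGA-type steps with convex losses and a strongly convex empirical risk, and they bound the error by a multiple of an assumed uniform convergence bound. Theorems 3 and 4 need none of these hypotheses, cover the biased direction (2.1), and give the exact error on each problem. To our knowledge, no such formula was known for a method of this class.

For geometrically growing batches of fresh samples, Lei and Shanbhag [13] prove central limit theorems for gradient and momentum methods. We linearize at $x^*$ as they do. The additional difficulty here is that samples are reused.

Algorithms of other kinds are known to attain or approach the statistical accuracy of the empirical risk minimizer. They include averaged stochastic gradient [17], streaming SVRG [7], ROOT-SGD [14] and VISOR [10]. We do not claim a better oracle complexity than theirs.

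## 3 Convergence Analysis

**Assumptions**

**A.1.** The sequences are deterministic, with $u_k\ge1$ and $0\le s_k\le t_k$. Moreover, $u_k/t_k\to\eta>0$ and $s_k/t_k\to p\in(0,1]$.

**A.2.** Almost surely, $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz. The gradient $\nabla F=\mathbf E\nabla f(\cdot\,;\xi)$ is $L_F$-Lipschitz, where $L_F\le L$.

**A.3.** $F$ is $\mu$-strongly convex.

**A.4.** $\sigma^2=\mathbf E|\nabla f(x^*;\xi)|^2<\infty$.

The sequences of [3], rounded up, satisfy A.1 with $p=\eta$. In [3], $L$ bounds every running average of the sample Lipschitz constants. The first average has a single term, so that assumption implies A.2. Assumption A.4 replaces a variance bound on all of $\mathbb R^n$.

### 3.1 Some Definitions

From here on we translate so that $x^*=0$, and write $G=F-F^*$. Let

$$\gamma=\frac1{1+\eta},\qquad\beta=(1-p)\gamma,\qquad q=1-\beta,\qquad r=\frac p\eta.$$

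Then $t_k/t_{k+1}\to\gamma$, $\beta_k\to\beta<\gamma$, and $q=(1+r)(1-\gamma)\ge p$. The number $N_k=\sum_{j<k}(s_j+u_j)$ of gradients used to compute $x_k$ satisfies $N_k/t_k\to1+r$.

For each $\gamma'\in(0,\gamma)$ there is a constant $C$ such that

$$t_k/t_{k-j}\le C(\gamma')^{-j},\qquad0\le j<k.\tag{3.1}$$

Hence a linear recursion with contraction factor, or spectral radius, below $\sqrt\gamma$ and with input $O(t_k^{-1/2})$ has solution $O(t_k^{-1/2})$. The same holds with $o$ in place of $O$.

Define

$$\varepsilon^i=\nabla f^i(0),\qquad h^i(x)=\nabla f^i(x)-\varepsilon^i,\qquad Z^i(x)=h^i(x)-\nabla F(x).$$

Let $\bar\varepsilon_k$ and $Z_k$ be the averages of $\varepsilon^i$ and $Z^i$ over $T_k$. For $k\ge1$, define the remainder $e_k$ by

$$y^{\rm saga}_k=\nabla F(x_k)+\zeta_k+e_k,\qquad\zeta_k=\frac{s_k\bar\varepsilon_k+\sum_{j\in U_k}\varepsilon^j}{s_k+u_k}.\tag{3.2}$$

The noise $\zeta_k$ does not depend on the iterates, and $\|\zeta_k\|=O(t_k^{-1/2})$. Finally, let $D_k^2=t_k^{-1}\sum_{i\in T_k}\|\phi^i_{k-1}\|^2$. Averaging over $S_k$ gives

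$$D_{k+1}^2=\beta_kD_k^2+q_k\|x_k\|^2.\tag{3.3}$$

### 3.2 Linear Convergence of Algorithm 1

The first lemma controls the dependence of $x_k$ on the samples in storage.

**Lemma 1.** *Suppose A.1–A.4 hold. Let $B_k=(1+3\alpha L)^k$ and $\delta_k^2=32(n+2)\log(3B_kt_k^2)/t_k$. For either version, all iterates have finite second moments, and for $k\ge1$,*

$$\|e_k\|\le(\delta_k+u_k^{-1/2})\,L\,(\|x_k\|+D_k)+5(L|x_0|+\sigma)\,t_k^{-3/2}.\tag{3.4}$$

*Proof.* Write $t,B,\delta$ for $t_k,B_k,\delta_k$, and let $M_i=|x_0|+|\varepsilon^i|/L$. Put
$$R_j=\max_{l\le j}|x_l|+\max_{i\le t}|\varepsilon^i|/L.$$
For $j<k$, every gradient evaluated up to iteration $j$ has norm at most $LR_j$. So $|y_j|\le3LR_j$ and $R_{j+1}\le(1+3\alpha L)R_j$. Therefore

$$|x_k|\le B\max_{i\le t}M_i,\tag{3.5}$$

which proves the first assertion.

Let $c^j=\nabla f^j(x_k)-\nabla f^j(\phi^j_{k-1})$, and let $\bar c$ be its average over $T_k$. From (2.2),

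$$e_k=\frac{s_k}{s_k+u_k}Z_k(x_k)+\frac1{s_k+u_k}\Big(\sum_{j\in S_k}(c^j-\bar c)+\sum_{j\in U_k}Z^j(x_k)\Big).$$

Given the past, the two sums are independent and centered. Sampling without replacement does not increase the variance, so the second term has mean square at most $L^2(\|x_k\|+D_k)^2/u_k$.

We bound $Z_k(x_k)$ by a covering argument. Each $Z^j$ is $2L$-Lipschitz and vanishes at $0$. Set

$$\Psi_i=\sup_{|x|\le BM_i}\big(|Z_k(x)|-\delta L|x|\big)_+\le2LBM_i.$$

By (3.5), $|Z_k(x_k)|\le\delta L|x_k|+\max_i\Psi_i$. If $\delta\ge2$, all the $\Psi_i$ vanish, so assume $\delta<2$.

Condition on $\xi_i$, and choose an $(M_i/t^2)$-net of the ball $|x|\le BM_i$ with at most $(3Bt^2)^n$ points. By [15, Theorem 3.5], a sum of at most $t$ independent centered vectors, each of norm at most $b$, has norm exceeding $z$ with probability at most $2\exp(-z^2/(2tb^2))$. At a given net point we thus have
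$$\Big|\sum_{j\ne i}Z^j(x)\Big|\le t\delta L|x|/2,$$
except with probability at most $2e^{-\delta^2t/32}$. Also $|Z^i(x)|\le t\delta L|x|/2$, because $t\delta\ge4$.

With probability at least $1-2(3Bt^2)^{-2}$, therefore, $|Z_k(x)|\le\delta L|x|$ on the whole net. In that event $\Psi_i\le4LM_i/t^2$. It follows that
$$\mathbf E[\Psi_i^2\mid\xi_i]\le(16+\tfrac89)L^2M_i^2/t^4.$$
Summing over $i$ gives $\mathbf E\max_i\Psi_i^2\le17(L|x_0|+\sigma)^2/t^3$, and (3.4) follows. □

Since $t_k$ grows geometrically, $\delta_k\to0$. We may therefore compare EGR with a deterministic iteration. Let $(\bar q_k,\bar q)=(q_k,q)$ for the SAG version and $(\bar q_k,\bar q)=(1,1)$ for the SAGA version. Define

$$\Phi(x,y)=(x-\alpha y^+,\,y^+),\qquad y^+=(1-\bar q)y+\bar q\,\nabla F(x).$$

By (2.3) and (3.2), the state $w_k=(x_k,y_{k-1})$ satisfies

$$\begin{aligned}w_{k+1}&=\Phi(w_k)+\bar q\,(-\alpha\pi_k,\ \pi_k),\\ \pi_k&=\frac{\bar q_k}{\bar q}(\zeta_k+e_k)+\Big(\frac{\bar q_k}{\bar q}-1\Big)\big(\nabla F(x_k)-y_{k-1}\big).\end{aligned}\tag{3.6}$$

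We call $\rho\in(0,1)$ *admissible* if there is a $C$ with $|\Phi^j(w)|\le C\rho^j|w|$ for all $w$ and $j$.

Global linear convergence of the heavy ball method is known from [9], and we borrow the auxiliary point $z$ below from that work. When $s_k=u_k$, however, we need the specific bound $\rho^2<\gamma=1-q/2$. The weights that give it resemble those used for the heavy ball differential equation in [1].

**Lemma 2.** *Suppose A.2 and A.3 hold. Then $\rho=\sqrt{1-\nu}$ is admissible in each of the following cases:*

*(a) $\alpha<2/L_F$ and $\nu=\frac1{40}(2-\alpha L_F)\min\{\bar q,\alpha\mu\}$;*

*(b) $\alpha\le2/(3L_F)$ and $\nu=\min\{4\bar q/7,\ \alpha\mu/35\}$.*

*Proof.* In this proof write $q$ for $\bar q$ and $\beta$ for $1-\bar q$. For $c,\theta\in(0,1)$ let $z=x-\alpha\beta y/q$ and

$$\mathcal E(x,y)=(\beta+\theta q)\,G(x+\alpha y)+K+P,\qquad K=\frac{(1-c)\alpha}{2q}|y|^2,\quad P=\frac{cq}{2\alpha}|z|^2.\tag{3.7}$$

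This function lies between two positive multiples of $|x|^2+|y|^2$. It therefore suffices to prove $\mathcal E\circ\Phi\le(1-\nu)\mathcal E$.

Let $g=\nabla F(x)$. The map $\Phi$ sends $x+\alpha y$ to $x$ and $z$ to $z-\alpha g$. Expanding the squares,

$$K^++P^+=\beta^2K+P+\alpha\beta\langle g,y\rangle-cq\langle g,x\rangle+\tfrac12\alpha q|g|^2.$$

Convexity and smoothness give
$$\alpha\langle g,y\rangle\le G(x+\alpha y)-G(x),\qquad\langle g,x\rangle\ge G(x)+\frac{|g|^2}{2L_F},\qquad|g|^2\le2L_FG(x).$$
With $c'=\min\{c,\,2c-\alpha L_F\}$, we obtain

$$\mathcal E(\Phi(x,y))\le\beta G(x+\alpha y)+\beta^2K+P-q(c'-\theta)G(x).\tag{3.8}$$

Young's inequality and strong convexity give

$$P\le\frac{5cq}{\alpha\mu}G(x)+\frac{5c}{4(1-c)}\beta^2K.\tag{3.9}$$

Suppose that

$$\theta\le\frac{8(1-c)}{4+c},\qquad\nu\le\theta q,\qquad\nu\le\frac{(c'-\theta)\alpha\mu}{5c}.\tag{3.10}$$

In (3.8), write $P=(1-\nu)P+\nu P$ and apply (3.9) to $\nu P$. The coefficient of $G(x)$ is then nonpositive. For the term in $G(x+\alpha y)$, we have $\beta\le(1-\theta q)(\beta+\theta q)$. The coefficient of $K$ is at most $1-\nu$ provided that
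$$\theta\Big(1+\frac{5c\beta^2}{4(1-c)}\Big)\le1+\beta.$$
This holds at $\beta=0$ and $\beta=1$, hence on $[0,1]$ by convexity.

Finally, (3.10) holds in case (b) with $c=c'=2/3$ and $\theta=4/7$. In case (a), take $c=(2+\alpha L_F)/4$ and $\theta=(1-c)/2$, and note that $c'\ge1-c$. □

**Theorem 3.** *Suppose A.1–A.4 hold and $\rho$ is admissible. Then, for either version,*

$$\limsup_{k\to\infty}\big(\mathbf E|x_k-x^*|^2\big)^{1/k}\le\max\{\rho^2,\gamma\}.$$

*If $\rho^2<\gamma$, then $\mathbf E|x_k-x^*|^2=O(1/t_k)=O(1/N_k)$. In particular:*

*(a) the convergence is R-linear in mean square for all $\alpha<2/L_F$, $\eta>0$ and $p\in(0,1]$;*

*(b) an admissible $\rho$ with $\rho^2<\gamma$ exists if*

$$\alpha\le\frac2{3L_F},\qquad\eta\le\frac{\alpha\mu}{35},\qquad\text{and, for the SAG version, }\ p\ge\eta.\tag{3.11}$$

*Proof.* Fix $\rho_2>\max\{\rho,\sqrt\beta\}$ and $\rho_1\in(\rho,\rho_2)$. We use the standard converse Lyapunov function
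$$\Lambda(w)=\sup_{j\ge0}\rho_1^{-j}|\Phi^j(w)|.$$
Terms with $C(\rho/\rho_1)^j<1$ are dominated by the term $j=0$. So $\Lambda$ is a maximum of finitely many Lipschitz functions, and is itself Lipschitz. Moreover $|w|\le\Lambda(w)\le C|w|$ and $\Lambda\circ\Phi\le\rho_1\Lambda$. By (3.6),

$$\Lambda(w_{k+1})\le\rho_1\Lambda(w_k)+C'|\pi_k|.\tag{3.12}$$

Lemma 1 gives
$$\|\pi_k\|\le o(1)\big(\|\Lambda(w_k)\|+D_k\big)+O(t_k^{-1/2}),$$
and (3.3) gives $D_{k+1}\le\sqrt{\beta_k}\,D_k+\|\Lambda(w_k)\|$. Hence $Y_k=\|\Lambda(w_k)\|+\frac12(\rho_2-\rho_1)D_k$ satisfies, for all large $k$,

$$Y_{k+1}\le\rho_2Y_k+O(t_k^{-1/2}).$$

Since $\beta<\gamma$, the first assertion follows. If $\rho^2<\gamma$, we can take $\rho_2<\sqrt\gamma$, and then $Y_k=O(t_k^{-1/2})$ by (3.1).

Part (a) follows from Lemma 2(a). Under (3.11) we have $1-\gamma<\alpha\mu/35$ and $1-\gamma\le\bar q/2$, so part (b) follows from Lemma 2(b). □

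### 3.3 The Exact Asymptotic Error

We add one assumption, which concerns only $F$ and only the point $x^*$.

**A.5.** $\nabla F$ is differentiable at $x^*$, with derivative $H$.

Let $\Sigma$ be the covariance of $\nabla f(x^*;\xi)$, and let $\Gamma=H^{-1}\Sigma H^{-1}$. The Cramér–Rao benchmark for $t$ samples is the covariance $\Gamma/t$, corresponding to excess risk $\operatorname{tr}(H^{-1}\Sigma)/(2t)$; see [7, 17].

**Theorem 4.** *Suppose A.1–A.5 hold and some admissible $\rho$ satisfies $\rho^2<\gamma$. Let $z_k$ stand for $x_k$ or $m_k$. For every unit eigenvector $v$ of $H$ with eigenvalue $\lambda$,*

$$\lim_{k\to\infty}t_k\,\mathbf E\langle v,z_k-x^*\rangle^2=V_z(\lambda)\,v^T\Gamma v.$$

*Moreover,*

$$\lim_{k\to\infty}t_k\,\mathbf E[F(z_k)-F^*]=\tfrac12\operatorname{tr}\big(V_z(H)H^{-1}\Sigma\big).$$

*The factors $V_z\ge1$ are as follows, with $a=\alpha\lambda$. For the SAGA version,*

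$$V_x=1+\frac{(1-\gamma)(1-a/q)^2}{\gamma-(1-a)^2},\qquad V_m=1+\frac{(1-\gamma)(1-a)^2}{\gamma-(1-a)^2}.\tag{3.13}$$

*For the SAG version, with $\tau=1+\beta-qa$, $b_x=\beta(1+a)$ and $b_m=\beta$,*

$$V_z=\gamma+(1-\gamma)\,\frac{(2-p)(\gamma+b_z^2)-2b_z\tau}{p\,[\gamma(2-p)^2-\tau^2]}.\tag{3.14}$$

In particular, when $\Sigma\ne0$ the order $1/t_k$ in Theorem 3 is exact.

*Proof.* Write $X_k\approx X_k'$ if $\|X_k-X_k'\|=o(t_k^{-1/2})$.

*Step 1: linearization.* The proof of Theorem 3 shows that $\|w_k\|+D_k=O(t_k^{-1/2})$. Hence $e_k\approx0$ and $\pi_k\approx\zeta_k$.

The squared norms of normalized sums of centered i.i.d. vectors with finite variance are uniformly integrable. So $\{t_k|\zeta_k|^2\}$ is uniformly integrable, and therefore so is $\{t_k|\pi_k|^2\}$.

Unroll (3.12) with $\rho_1<\sqrt\gamma$, and apply (3.1) and Jensen's inequality. This bounds $t_k|w_k|^2$ by a constant times a deterministic convex combination of $|w_1|^2$ and the variables $t_j|\pi_j|^2$. Thus $\{t_k|x_k|^2\}$ is uniformly integrable. By (2.4), the same argument applies to $\{t_k|m_k|^2\}$.

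Now $|\nabla F(x)-Hx|$ is $o(|x|)$ near $0$ and at most $2L|x|$ everywhere. Uniform integrability therefore gives $\nabla F(x_k)\approx Hx_k$. In the same way, $\mathbf EG(z_k)=\frac12\mathbf E[z_k^THz_k]+o(1/t_k)$, so it suffices to prove the first limit.

By (3.2), $y^{\rm saga}_k\approx Hx_k+\zeta_k$. The definition of $\zeta_k$ gives $q_k\zeta_k=\bar\varepsilon_{k+1}-\beta_k\bar\varepsilon_k$. By (2.3) and (2.4), the vector $y^{\rm sag}_k-Hm_k-\bar\varepsilon_{k+1}$ then obeys a linear recursion with factor $\beta_k$ and input $q_k(y_k^{\rm saga}-Hx_k-\zeta_k)\approx0$. Setting $\hat x_k=-H^{-1}\bar\varepsilon_k$ and $\Delta_k=\hat x_{k+1}-\hat x_k$, we conclude that

$$y^{\rm sag}_k\approx H(m_k-\hat x_k-\Delta_k),\qquad y^{\rm saga}_k\approx H(x_k-\hat x_k-\Delta_k/q).$$

*Step 2: a two-dimensional system.* Let $W_k=(\langle v,x_k-\hat x_k\rangle,\langle v,m_k-\hat x_k\rangle)^T$. The last display and (2.4) give
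$$W_{k+1}\approx JW_k-\langle v,\Delta_k\rangle\,\omega,$$
where

$$\text{SAG:}\quad J=\begin{pmatrix}1&-a\\q&\beta-qa\end{pmatrix},\qquad\omega=J\begin{pmatrix}1\\1\end{pmatrix}=\begin{pmatrix}1-a\\1-qa\end{pmatrix};$$

$$\text{SAGA:}\quad J=\begin{pmatrix}1-a&0\\q(1-a)&\beta\end{pmatrix},\qquad\omega=\begin{pmatrix}1-a/q\\1-a\end{pmatrix}.$$

Letting $w\to0$ in the definition of admissibility shows that the Jacobian of $\Phi$ at $0$ has spectral radius at most $\rho$. For SAG, its block along $v$ has trace $\tau$ and determinant $\beta$, as does $J$. For SAGA, that block has the eigenvalue $1-a$. In both cases $J$ has spectral radius below $\sqrt\gamma$. Hence

$$\langle v,z_k\rangle\approx\langle v,\hat x_k\rangle-\sum_{j=1}^{k-1}\chi_j\langle v,\Delta_{k-j}\rangle,$$

where $\chi_j$ is the first entry of $J^{j-1}\omega$ if $z=x$, and the second if $z=m$.

*Step 3: the variance.* We have $\mathbf E[\hat x_i\hat x_j^T]=\Gamma/t_{\max\{i,j\}}$. Therefore $\Delta_1,\dots,\Delta_{k-1},\hat x_k$ are uncorrelated, and $\Delta_i$ has covariance $(1/t_i-1/t_{i+1})\Gamma$. By (3.1) and dominated convergence, the limit exists and

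$$V_z=1+(1-\gamma)\sum_{j\ge1}\gamma^{-j}\chi_j^2.\tag{3.15}$$

For SAGA we have $J\omega=(1-a)\omega$, which gives (3.13).

For SAG, set $\chi_0=1$, $\psi_j=\gamma^{-j/2}\chi_j$, $\tau'=\tau/\sqrt\gamma$ and $\beta'=\beta/\gamma=1-p$. Then $\psi_1=\tau'-b_z/\sqrt\gamma$, and the Cayley–Hamilton theorem gives
$$\psi_{j+1}+\beta'\psi_{j-1}=\tau'\psi_j\qquad(j\ge1).$$
Let $S=\sum_{j\ge0}\psi_j^2$ and $S'=\sum_{j\ge0}\psi_j\psi_{j+1}$. Multiply the recurrence by $\psi_j$, and separately by $\psi_{j+1}-\beta'\psi_{j-1}$. Summing over $j\ge1$ gives

$$(1+\beta')S'-\psi_1=\tau'(S-1),\qquad(1-\beta'^2)S-1-\psi_1^2=\tau'\big((1-\beta')S'-\psi_1\big).$$

Eliminating $S'$,

$$(1-\beta')\big[(1+\beta')^2-\tau'^2\big]S=(1+\beta')(1+b_z^2/\gamma)-2b_z\tau/\gamma.$$

The bracket is positive because both roots of the recurrence lie in the open unit disk. Since $V_z=\gamma+(1-\gamma)S$, this proves (3.14). □

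To use (3.14), write it as $V_z=\gamma+(1-\gamma)P_z/(pQ)$, and let $\vartheta=1-\beta^2/\gamma=q+\beta p\in[q,2q]$. Expanding gives

$$\begin{aligned}Q&=qa(2+2\beta-qa)-(1-\gamma)\vartheta,\\P_m&=p\gamma\vartheta+2\beta qa,\\P_x&=P_m+\beta a\big[((2-p)\beta+2q)\,a-2q-2p\beta\big].\end{aligned}\tag{3.16}$$

**Corollary 5.** *Suppose A.1–A.5 and (3.11) hold, and let $\lambda\in[\mu,L_F]$.*

*(a) For the SAG version with $p=\eta$, we have $V_m(\lambda)\le1.54$. For fixed $\alpha$ and $r\ge1$, $V_m(\lambda)\to1+1/(2r)$ as $\eta\to0$.*

*(b) For the SAGA version, $V_m(\lambda)\le1+2\eta/(\alpha\mu)$ for every $p$.*

*Proof.* (a) If $p=\eta$, then $q\le4/105$, $a\le2/3$ and $\eta\vartheta\le2qa/35$. By (3.16), $Q\ge3.84\,qa$ and $P_m\le2.06\,qa$. Since $1-\gamma\le p$, the bound follows. As $\eta\to0$, we have $Q/(qa)\to4$, $P_m/(qa)\to2$ and $(1-\gamma)/p\to1/r$.

(b) Use $\gamma-(1-a)^2\ge a-\eta\ge a/2$ in (3.13). □

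**Remark 6.** When $F$ is quadratic, Theorems 3 and 4 also apply to much longer steps. Take the SAG version with $p=\eta=1/(4\sqrt\kappa)$ and $\alpha=1/(qL)$. Then $(1-\sqrt\beta)^2<1/\kappa\le qa\le1$, so each block of $\Phi$ has distinct complex eigenvalues of modulus $\sqrt\beta<\sqrt\gamma$. Thus $O(\sqrt\kappa\log(1/\epsilon))$ iterations suffice as $\epsilon\to0$. Since $\eta\vartheta\le qa/4$ and $\beta\ge1/2$, (3.16) also gives $V_m\le16/7$.

### 3.4 Bounds Valid at Every Iteration

The constant in Theorem 3 is not explicit. With a larger first batch it can be made so. The leading terms below have the minimax order, as the problem of estimating a Gaussian mean shows.

**Theorem 7.** *Suppose A.2–A.4 hold, and let $u_k=\lceil\eta t_k\rceil$ for $k\ge1$.*

*(a) Run the SAG version with $\alpha=2/(3L)$, $\eta=1/(60\kappa)$ and $s_k=u_k$ for $k\ge1$. There are absolute constants $C_0,C$ such that, if $t_1\ge C_0\,n\kappa^2(\kappa+\log n)$, then for all $k\ge1$,*

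$$\mathbf E[F(x_k)-F^*]\le\frac C\mu\Big[\frac{\sigma^2}{t_k}+\Big(\frac{t_1}{t_k}\Big)^{21/20}|\nabla F(x_0)|^2\Big].$$

*(b) Suppose also that $f(\cdot\,;\xi)$ is convex, and fix an integer $r\ge1$. Run the SAGA version with $\alpha=1/(11L)$, $\eta=1/(33(r+1)^2\kappa)$, $s_k=ru_k$ for $k\ge1$, and $t_1\ge1/\eta$. There is a constant $C_r$, depending only on $r$, such that for all $k\ge1$,*

$$\mathbf E|x_k-x^*|^2\le C_r\Big[\frac{\sigma^2}{\mu^2t_k}+\Big(\frac{t_1}{t_k}\Big)^{2(r+1)/3}\,\frac{F(x_0)-F^*}\mu\Big].$$

*Proof.* The symbols $\lesssim$ and $\asymp$ hide constants that are absolute in (a) and depend only on $r$ in (b). Let $d_k=u_k/t_{k+1}$. In both parts $q\le q_k\le2q$ and $q\asymp d_k\asymp\alpha\mu$.

We first record a fact about recursions. Suppose that $Y_k\ge0$ and
$$Y_{k+1}\le(1-A'd_k)Y_k+d_k\varphi_k,$$
with $\varphi_k\ge0$, $1\le A<A'$ and $A'd_k\le1$. Since $(t_k/t_{k+1})^A\ge1-Ad_k$,
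$$t_{k+1}^AY_{k+1}\le\big(1-(A'-A)d_k\big)t_k^AY_k+d_kt_{k+1}^A\varphi_k.$$
By induction,

$$t_k^AY_k\lesssim t_1^AY_1+\max_{1\le j\le k}t_j^A\varphi_j.\tag{3.17}$$

(a) Use (3.7) with $c=2/3$ and $\theta=4/7$. Here $\nu=4q/7$. Let $E_k=\mathbf E\,\mathcal E(w_k)$. From (3.7),

$$\|x_k\|^2\lesssim E_k/\mu,\qquad\|y_{k-1}\|^2\lesssim\mu E_k,\qquad\mathbf EG(x_k)\lesssim E_{k+1}.$$

Let $\bar\delta=\sup_{k\ge1}(\delta_k+u_k^{-1/2})$. Since $t_k\ge\eta kt_1$, we have $\bar\delta^2\lesssim n(\kappa+\log t_1)/t_1$. So $\kappa\bar\delta$ is below any prescribed absolute constant once $C_0$ is large. Also $q_k-q\le2/t_k$.

Split $\pi_k=\pi_k'+\pi_k''$, where $\pi_k'=\sum_{j\in U_k}\varepsilon^j/(qt_{k+1})$. Then $\mathbf E_k\pi_k'=0$ and $\|\pi_k'\|^2\lesssim\sigma^2/(qt_k)$. By Lemma 1 and $L|x_0|\le\kappa|\nabla F(x_0)|$,

$$\alpha\|\pi_k''\|^2\lesssim q\kappa^2\bar\delta^2(E_k+\mu D_k^2)+q\varphi_k,\qquad\varphi_k=\frac{\sigma^2}{\mu t_k}+\frac{\kappa^2|\nabla F(x_0)|^2}{\mu t_k^3}.$$

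The perturbation in (3.6) leaves $x+\alpha y$ unchanged, adds $q\pi_k$ to $y$, and adds $-\alpha\pi_k$ to $z$. Thus $\mathcal E(w_{k+1})$ is the squared norm of an affine function of $\pi_k$. Its constant part is determined by the past and has squared norm $\mathcal E(\Phi(w_k))$. Its linear part multiplies norms by $\sqrt{\alpha q/2}$. Consequently,

$$\sqrt{E_{k+1}}\le\Big((1-\tfrac47q)E_k+\tfrac12\alpha q\|\pi_k'\|^2\Big)^{1/2}+\sqrt{\alpha q/2}\;\|\pi_k''\|.$$

Squaring, and using Young's inequality with parameter $q/100$, gives

$$E_{k+1}\le(1-0.56q)E_k+Cq\kappa^2\bar\delta^2(E_k+\mu D_k^2)+Cq\varphi_k.$$

By (3.3), $\mu D_{k+1}^2\le(1-q)\mu D_k^2+CqE_k$. Let $Y_k=E_k+c_1\mu D_k^2$. Choosing first $c_1$ small and then $C_0$ large, we obtain
$$Y_{k+1}\le(1-0.55q)Y_k+Cq\varphi_k,\qquad0.55q\ge1.08\,d_k.$$
At the start,

$$Y_1\lesssim G(x_0)+\mu|x_0|^2+\|y_0\|^2/\mu\lesssim\big(|\nabla F(x_0)|^2+\sigma^2/t_1\big)/\mu,$$

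because $\|y_0\|^2\le|\nabla F(x_0)|^2+(\sigma+L|x_0|)^2/t_1$ and $t_1\ge\kappa^2$. Now apply (3.17) with $A=21/20$.

(b) Let $\mu'=\mu/(r+1)$, fix any $j\in U_k$, and define

$$g=\frac r{r+1}\cdot\frac1{t_k}\sum_{i\in T_k}h^i(x_k)+\frac{\nabla F(x_k)}{r+1},$$

$$R=\frac r{r+1}\cdot\frac1{t_k}\sum_{i\in T_k}|h^i(x_k)|^2+\frac{\mathbf E_k|h^j(x_k)|^2}{r+1},\qquad\Omega_k=\frac1{t_k}\sum_{i\in T_k}|h^i(\phi^i_{k-1})|^2.$$

Convexity and smoothness give $|h^i(x)|^2\le L\langle h^i(x),x\rangle$. Hence
$$|g|^2\le R\le L\langle g,x_k\rangle,\qquad\langle g,x_k\rangle\ge\mu'|x_k|^2.$$
The last bound uses only the curvature supplied by the new samples.

We have $\mathbf E_ky_k=g+\frac r{r+1}\bar\varepsilon_k$. The conditional variance of $y_k$ is at most
$$\frac{2(R+\Omega_k+\sigma^2)}{s_k+u_k}\le R+\Omega_k+\frac{\sigma^2}{u_k}.$$
Therefore

$$\mathbf E_k|x_{k+1}|^2\le|x_k|^2-2\alpha\langle g,x_k\rangle+2\alpha|\bar\varepsilon_k||x_k|+\alpha^2\Big(3R+\Omega_k+2|\bar\varepsilon_k|^2+\frac{\sigma^2}{u_k}\Big).$$

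Add $4\alpha^2/q$ times the identity $\mathbf E_k\Omega_{k+1}=\beta_k\Omega_k+q_kR$. The terms in $R$ total at most $11\alpha^2R\le\alpha\langle g,x_k\rangle$. We also have
$$2|\bar\varepsilon_k||x_k|\le\tfrac12\mu'|x_k|^2+2|\bar\varepsilon_k|^2/\mu',\qquad\tfrac12\alpha\mu'\ge\tfrac34q_k.$$
So $Y_k=\mathbf E[|x_k|^2+4\alpha^2\Omega_k/q]$ satisfies

$$Y_{k+1}\le(1-\tfrac34q_k)Y_k+C_rd_k\frac{\sigma^2}{\mu^2t_k},\qquad q_k=(r+1)d_k.$$

Since $\mathbf E\Omega_1\le2LG(x_0)$, we have $Y_1\lesssim G(x_0)/\mu+\sigma^2/(\mu^2t_1)$. Apply (3.17) with $A=2(r+1)/3$. □

Part (b) does not involve the dimension. For $r=2$ and $t_1=\lceil1/\eta\rceil$, the initial error decays like $(\kappa/t_k)^2$, as in the function value bound of [4]. Here, however, the empirical risk need not be strongly convex.

## 4 Choosing the Amount of Resampling

Recomputed gradients cost as much as new ones, so we now charge for every evaluation. For $\Sigma\ne0$, define the loss factor of the last iterate by

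$$\mathcal R=\limsup_{k\to\infty}\frac{N_k\,\mathbf E[F(x_k)-F^*]}{\frac12\operatorname{tr}(H^{-1}\Sigma)}.$$

The lower bounds use the problem

$$f(x;\xi)=\tfrac12x^THx+\xi^Tx,\qquad H=\operatorname{diag}(\mu,L),\quad\xi\sim N(0,H),\quad x_0=(1,0)^T,\tag{4.1}$$

for which the denominator of $\mathcal R$ equals $1$.

**Theorem 8.**

*(a) Suppose A.1–A.5 hold, with $\alpha=2/(3L)$, $\eta=\alpha\mu/35$ and $r=10\sqrt\kappa$. Then both versions of EGR satisfy $\mathcal R\le27\sqrt\kappa$.*

*(b) On problem (4.1), for either version and all $\alpha,\eta,p$ to which Theorem 4 applies,*
$$\mathcal R\ge\frac12\max\Big\{1+r,\ \frac\kappa{64(1+r)}\Big\}\ge\frac{\sqrt\kappa}{16}.$$

*(c) On problem (4.1), every dynamic sampling method*
$$x_{k+1}=x_k-\frac{\alpha_k}{u_k}\sum_{j\in U_k}\nabla f^j(x_k)$$
*with deterministic sequences $\alpha_k\ge0$ and $u_k\ge1$ satisfies $\mathcal R\ge\kappa/16$.*

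Part (c) is a version, for additive noise and arbitrary batch sizes, of the $\Omega(\kappa/\log\kappa)$ bound for least squares due to Ge, Kakade, Kidambi and Netrapalli [8, Theorem 4].

*Proof.* Since $1\le(2-p)\beta+2q\le2$ and $p\le q$, (3.16) gives

$$\beta a(a-4q)\le P_x\le2(pq+qa+a^2),\qquad Q\le4qa-(1-\gamma)q.\tag{4.2}$$

(a) Condition (3.11) holds. For SAG we have $Q\ge qa-2\eta q\ge2qa/3$. For SAGA we have $\gamma-(1-a)^2\ge a/2$. In both cases,

$$V_x\le1+3\Big(\frac\eta a+\frac\eta p+\frac{\eta a}{p^2}\Big)\le1+3\Big(\frac1{35}+\frac1{10}+\frac{35}{100}\Big)<2.44.$$

Multiply by $\lim N_k/t_k=1+r\le11\sqrt\kappa$.

(b) By Theorem 4, $\mathcal R\ge\frac12(1+r)V_x(L)$, and $V_x\ge1$. This proves the claim if $1+r>\kappa/32$, so assume $1+r\le\kappa/32$.

The denominators in (3.13) and (3.14) are positive at $\lambda=\mu$. Directly for SAGA, and by (4.2) for SAG, this forces $1-\gamma<4\alpha\mu$. Thus $a=\alpha L$ satisfies $a>\kappa(1-\gamma)/4\ge8q$. We claim that

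$$V_x(L)\ge\frac{(1-\gamma)a}{16q^2}.\tag{4.3}$$

- For SAGA, use $\gamma-(1-a)^2\le2a$ and $a/q-1\ge7a/(8q)$ in (3.13).
- For SAG with $\beta\ge1/2$, (4.2) gives $P_x\ge a^2/4$ and $pQ\le4q^2a$.
- For SAG with $\beta<1/2$, we have $q>1/2$ and $a\ge4$. The term $j=1$ of (3.15) gives $V_x\ge(1-\gamma)(a-1)^2\ge(1-\gamma)a/4$.

This proves (4.3). Its right side is at least $\kappa/(64(1+r)^2)$, and (b) follows.

(c) Suppose that $\mathcal R<K<\kappa/16$. Then $t_k\mathbf E[F(x_k)-F^*]\le K$ for all $k\ge k_0$, for some $k_0\ge1$. Let $a_k=\alpha_kL$, $d_k=u_k/t_{k+1}$ and $Y_k=t_kL\,\mathbf E(x_k^{(2)})^2$. For $k\ge k_0$ we have $Y_k\le2K$ and

$$Y_{k+1}\ge(1-a_k)^2Y_k+\frac{a_k^2}{d_k}\ge Y_k+4Ka_k-16K^2d_k.$$

The first inequality gives $a_k^2\le2K$, so $\alpha_k\mu\le1/2$. Summing the second, and using $d_k\le\log(t_{k+1}/t_k)$, gives
$$\sum_{j=k_0}^{k-1}a_j\le4K\log t_k+\tfrac12.$$

The first coordinate has positive mean square at every iteration. For $k\ge k_0$,
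$$\mathbf E(x_{k+1}^{(1)})^2\ge(1-\alpha_k\mu)^2\,\mathbf E(x_k^{(1)})^2\ge e^{-4a_k/\kappa}\,\mathbf E(x_k^{(1)})^2.$$
Hence $t_k\mathbf E(x_k^{(1)})^2\ge c\,t_k^{1-16K/\kappa}$ for some $c>0$. The right side tends to infinity, a contradiction. □

With $s_k=u_k$, then, the last iterate of EGR loses a factor $\Omega(\kappa)$ on (4.1), as dynamic sampling does. It reaches the order $\sqrt\kappa$ only when $s_k/u_k$ is of order $\sqrt\kappa$. If the average $m_k$ is reported instead, Corollary 5 shows that $s_k=u_k$ already gives a loss bounded independently of $\kappa$.

## 5 Final Remarks

Under geometric growth, the SAG version of EGR is a perturbed heavy ball iteration on $F$, and the SAGA version is a perturbed gradient iteration. When that iteration contracts faster than the sampling error decays, the mean square error is of order $1/t_k$, with the constant given in Theorem 4.

Several questions remain open. The first batch in Theorem 7(a) grows with the dimension, and we do not know whether convexity of the sample functions would remove this dependence. Condition (3.11) requires a lower bound on $\mu$. Finally, our results do not cover the linear and quadratic growth rules proposed in [3].
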